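\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Svar}{S_{\rm var}}
\newcommand{\Sshot}{S_{\rm shot}}

\title{A global guarantee for generative training of quantum Boltzmann machines with low-rank hidden couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for training quantum Boltzmann machines with hidden units on quantum data descend a non-convex objective, without a bound on the loss they reach. We give a polynomial-time algorithm with a global guarantee. It covers machines whose terms on the $n$ visible qubits are local Pauli operators of bounded degree and bounded strength, and whose visible--hidden coupling has rank $r$. The hidden system may have any finite size and any non-commuting Hamiltonian. The algorithm measures single qubits of the data and assumes that Gibbs states of \emph{fully visible} machines can be prepared. It returns a model with classical hidden variables, which need not belong to the class.

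If the data come from such a machine, their relative entropy to the output is $O(\sqrt{nr}\log(2+n/r))$ at every fixed temperature. It is $O(r\log(2+n/r))$ if the fully visible machines have bounded susceptibility. For growing $r$, no method using polynomially many copies improves on the latter order. For arbitrary data, the same bounds hold for the excess over the global minimum of the expectation--maximization objective. For restricted and deep machines with bounded weight per visible unit and $m$ qubits in the first hidden layer, the excess is $O(m\log(2+n/m))$, with no assumption on Gibbs state preparation or susceptibility.
\end{abstract}

\section{Introduction}

A generative model for quantum data is a short recipe for preparing an approximation to an unknown state $\rho$, of which the learner holds copies. Quantum Boltzmann machines~\cite{amin,kw} are thermal models of this kind. A Hamiltonian $H$ on visible and hidden units defines the states
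\begin{equation}
\sigma(H)=e^{-H}/Z,\qquad \sigma_v(H)=\Tr_h\sigma(H),\qquad Z=\Tr e^{-H}.
\end{equation}
Training aims to make the quantum relative entropy
\begin{equation}
S(\rho|\sigma_v)=\Tr\rho\log\rho-\Tr\rho\log\sigma_v
\end{equation}
small. Without hidden units this is a convex problem. It can then be solved with polynomially many copies, given Gibbs state preparation~\cite{cb}. Hidden units can lower the loss by an amount proportional to the number of visible qubits, but they destroy convexity.

Wiebe and Wossnig~\cite{ww} proposed two ways to train with hidden units. One minimizes a variational upper bound and requires the hidden operators to commute. The other approximates the exact gradient. Wilde~\cite{wilde} later found an analytic formula for this gradient, together with an estimator that applies $\sigma_v^{-1/2}$, an operator of norm at least $2^{n/2}$. Expectation--maximization (EM) methods use a tighter variational bound that comes from data processing~\cite{doem,kkh}. For quantum data they face the difficulty that there is no general quantum posterior~\cite{lbb}. All of these methods are local: they offer a way to improve the current weights, but do not compare the result with the best machine.

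Global guarantees are known for classical restricted Boltzmann machines whose hidden units have low degree or small total weight~\cite{bkmm,gkk}. Here we allow quantum data, non-commuting hidden units, and hidden units that couple with constant strength to every visible qubit.

\paragraph{Our Contribution:}
We show that hidden units can be trained with a global guarantee when they reach the visible units through a bottleneck. We assume that the visible terms are local and have bounded degree and strength, and that the coupling has rank $r$. For example, a deep machine with $m$ qubits in its first hidden layer has $r\le 3m+1$, whatever its other layers are. Given Gibbs state preparation for fully visible machines, our algorithm finds in polynomial time a model $\hat\sigma$ with
\begin{equation}\label{eq:intro}
S(\rho|\hat\sigma)\le \inf_H \Svar(\rho|H)+O\!\left(\min\{\chi^2r,\sqrt{nr}\}\,\log(2+n/r)\right)
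\end{equation}
(Theorem~\ref{thm:main}). The infimum runs over all machines in the class, and $\chi$ bounds the susceptibility of the fully visible machines. The quantity $\Svar$ is the EM objective. It vanishes if $\rho=\sigma_v(H)$, and it equals the relative entropy in the classical case. We also prove a weaker comparison with the relative entropy itself: the infimum may be replaced by $O(n\sqrt\epsilon\log(2+1/\epsilon))$ if some machine in the class has loss $\epsilon n$.

The excess loss per qubit therefore vanishes whenever $r=o(n)$. For bounded $\chi$ and growing $r$, its order is optimal among methods that use polynomially many copies (Theorem~\ref{thm:lower}). The output is a mixture of Gibbs states of local Hamiltonians, so its hidden variables are classical. It need not have the architecture of the machines it competes with.

The idea is to apply a variational bound to each single measurement record instead of to averaged data. We prove that the resulting classical objective lies below the quantum EM objective, for every hidden system. We then prove that a quantum model nearly attains it. These two comparisons, and the one with the exact loss, are the new steps. The measurements are classical shadows~\cite{hkp}. The classical objective is a form of exponential-family principal component analysis~\cite{cds}, and we minimize it by the greedy and local search methods of~\cite{sgs,as}.

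\section{Training Boltzmann Machines}

Fix distinct non-identity Pauli strings $v_1,\dots,v_D$ on $n$ visible qubits. Each acts on at most $w$ qubits, and each qubit is acted on by at least one and at most $d$ of them. Thus $n/w\le D\le dn$. No lattice geometry is assumed. Fix also $\beta>0$. Throughout, constants depend only on $w,d,\beta$, and $C$ may change from line to line. Logarithms are natural, $S(\rho)$ is the von Neumann entropy, and $\norm{\cdot}$ is the Euclidean or the operator norm.

\begin{definition}\label{def:machine}
A \emph{machine} is a Hamiltonian
\begin{equation}
H=\sum_{k=1}^D v_k\otimes h_k+I\otimes h_0,
\end{equation}
where the $h_k$ are Hermitian operators on a finite-dimensional hidden space and $\norm{h_k}\le\beta$ for $k\ge1$. There is no condition on $h_0$. The \emph{rank} of $H$ is $\dim\operatorname{span}\{h_1,\dots,h_D\}$, and its \emph{field set} is
\[
\Theta_H=\{(\Tr\alpha h_k)_{k=1}^D:\ \alpha\text{ a state of the hidden units}\}\subseteq[-\beta,\beta]^D .
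\]
\end{definition}

Purely visible terms are included by adding multiples of the identity to the $h_k$. If $H$ has rank at most $r$, then $\Theta_H$ lies in a subspace of dimension at most $r$.

For the fully visible machine with weights $\theta\in\R^D$ we write
\[
H_\theta=\sum_k\theta_kv_k,\qquad A(\theta)=\log\Tr e^{-H_\theta},\qquad \tau_\theta=e^{-H_\theta-A(\theta)}.
\]
By \emph{Gibbs state preparation} we mean preparing $\tau_\theta$, for $\norm\theta_\infty\le2\beta$, to inverse polynomial error in trace norm. A \emph{susceptibility bound} is a number $\chi\ge1$ such that $\nabla^2A(\theta)\preceq\chi I$ whenever $\norm\theta_\infty\le2\beta$. The value $\chi=D$ is always valid.

The EM objective of~\cite{doem,kkh} is
\begin{equation}
\Svar(\rho|H)=\min\{S(\omega|\sigma(H)):\ \omega\text{ a state with }\Tr_h\omega=\rho\}.
\end{equation}
By data processing it is at least $S(\rho|\sigma_v(H))$. Equality holds if $\rho=\sigma_v(H)$, and also if $\rho$ and all $v_k$ are diagonal. We use $\Svar$ only as a benchmark and never compute it.

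\subsection{Variational bounds from single measurements}

The bound of Wiebe and Wossnig is $S(\rho\otimes\alpha|\sigma(H))$, minimized over hidden states $\alpha$. Let $\theta=(\Tr\alpha h_k)_k$. The Gibbs variational principle, applied to $\tau_\theta\otimes\alpha$, gives
\begin{equation}\label{eq:mf}
\log Z\ge A(\theta)+S(\alpha)-\Tr\alpha h_0 .
\end{equation}
It follows that $S(\rho\otimes\alpha|\sigma(H))\ge S(\rho|\tau_\theta)$. This bound therefore never falls below the loss of the best fully visible machine. For instance, let the $v_k$ be single-qubit Paulis and let $\rho$ be the visible state of $\sum_i\mathsf Z_i\otimes\mathsf Z$. Then every $\tau_\theta$ has loss $\Omega(n)$, although one hidden unit represents $\rho$ exactly.

The remedy is to let the hidden state depend on a measurement record. Choose a basis $b\in\{\mathsf X,\mathsf Y,\mathsf Z\}^n$ uniformly at random. Put $\hat v^b_k=3^{|\operatorname{supp}v_k|}\,v_k$ if $b$ agrees with $v_k$ on its support, and $\hat v_k^b=0$ otherwise. For fixed $b$ these operators commute, and $\E_b\hat v_k^b=v_k$. Measuring one copy of $\rho$ in the basis $b$ gives their eigenvalues $x\in[-q,q]^D$, where $q=3^w$. We call $x$ a \emph{shot}.

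\begin{definition}
Let $\ell_x(\theta)=\theta\cdot x+A(\theta)$ and $f_H(x)=\min_{\theta\in\Theta_H}\ell_x(\theta)$. The \emph{single-shot objective} is
\[
\Sshot(\rho|H)=\E_x f_H(x)-S(\rho).
\]
\end{definition}

The hidden system enters $\Sshot$ only through $\Theta_H$. The next two lemmas compare $\Sshot$ with the quantum objectives.

\begin{lemma}\label{lem:var}
For every machine $H$ and every state $\rho$, we have $\Sshot(\rho|H)\le\Svar(\rho|H)$.
\end{lemma}

\begin{lemma}\label{lem:true}
For every machine $H$ and every state $\rho$, with $\delta=S(\rho|\sigma_v(H))$,
\[
\Sshot(\rho|H)\le C\sqrt{n\delta}\,\log(2+n/\delta)+C\log(en).
\]
The first term is read as $0$ when $\delta=0$.
\end{lemma}

Lemma~\ref{lem:var} follows by applying~\eqref{eq:mf} to each shot. Lemma~\ref{lem:true} is harder, because a small loss on the visible units does not provide a good extension of $\rho$ to the hidden ones. We work instead with a tilted Gibbs state. The proofs are in sections~\ref{sec:var} and~\ref{sec:true} of the supplemental material.

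\subsection{A model with commuting hidden units}

We next build a state whose loss is nearly the single-shot objective. First we remove the constraint on the size of the weights. Let $\phi$ be the odd function with $\phi(t)=t$ on $[0,\beta]$ and $\phi(t)=\beta+\beta\tanh(t/\beta-1)$ for $t\ge\beta$. It acts on vectors coordinate by coordinate. For a parameter $\Lambda\ge1$ define
\begin{equation}\label{eq:link}
\tilde A(u)=A(\phi(u))+\frac q{2\beta}\sum_k(|u_k|-\beta)_+^2,\qquad
B(u)=\min_{u'\in\R^D}\Big\{\tilde A(u')+\frac\Lambda2\norm{u-u'}^2\Big\}.
\end{equation}
By Lemma~\ref{lem:link} below, $B$ is $c$-strongly convex for a constant $c>0$, and its gradient is Lipschitz with constant $L=\min\{\Lambda,\chi+(q+1)/\beta\}$. For a subspace $U\subseteq\R^D$, our training objective is
\begin{equation}
J(U)=\E_x\min_{u\in U}\{u\cdot x+B(u)\}.
\end{equation}
We identify a subspace of dimension $R$ with a $D\times R$ matrix $U$ whose orthonormal columns span it.

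\begin{definition}\label{def:model}
Let $U$ have dimension $R\ge1$. Draw independently $y\sim N(0,\frac DRI_R)$, $\xi\sim N(0,\frac14I_R)$ and a uniform basis $b$. The \emph{model with weights $U$} is
\[
\hat\sigma_U=\E\big[V_{b,\xi}\,\tau_{\phi(Uy)}\,V_{b,\xi}^\dagger\big],\qquad
V_{b,\xi}=\exp\Big(i\sum_k(U\xi)_k\,\hat v^b_k\Big).
\]
\end{definition}

One sample of $\hat\sigma_U$ costs one fully visible Gibbs state and a constant-depth circuit. Given $(y,\xi,b)$, the sample is the Gibbs state of a local Hamiltonian. This is the form of state produced by the commuting hidden units of~\cite{ww}, here with continuous hidden variables.

\begin{lemma}\label{lem:model}
For every state $\rho$ and every $U$ of dimension $R\ge1$,
\[
S(\rho|\hat\sigma_U)\le J(U)-S(\rho)+C\big(R\log(eD/R)+D/\Lambda\big).
\]
\end{lemma}

The random rotation is what makes the proof work. Averaging over it is the same channel as weakly measuring $R$ collective observables and forgetting the result. After an application of Jensen's inequality we may therefore use a different variational distribution for each result. The measurement changes the bound by only $O(R)$, although the Hamiltonians involved have norm of order $n$. The details are in section~\ref{sec:model}.

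These lemmas already limit what non-commuting hidden units can add to commuting ones. No susceptibility assumption is needed for this.

\begin{theorem}\label{thm:commuting}
Let $H$ be a machine, and let $W\supseteq\Theta_H$ be a subspace of dimension $r\ge1$. Then
\[
S(\sigma_v(H)|\hat\sigma_W)\le Cr\log(eD/r).
\]
\end{theorem}

\subsection{Global training for low-rank couplings}

It remains to find the subspace. Algorithm~\ref{alg:train} fits every shot within the current subspace and adds the principal direction of the residuals. Once a size limit is reached, it also discards the least used direction.

\begin{algorithm}[ht]
\caption{Training from single shots}\label{alg:train}
\begin{algorithmic}
\STATE {\bfseries Input:} Copies of $\rho$, an integer $1\le r\le D$, and a susceptibility bound $\chi$.
\STATE {\bfseries Output:} Weights $U$ of a model $\hat\sigma_U$.
\STATE {\bfseries 1.} Set $\Lambda=D$ if $\chi^2r\le\sqrt{Dr}$, and $\Lambda=2\sqrt{D/r}/\log(eD/r)$ otherwise. Set $\kappa=L/c$, $R_0=\lceil(1+\kappa^2)r\rceil$, $T=\lceil\kappa r\log(eD/r)\rceil$ and $U=\{0\}$.
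\STATE {\bfseries 2.} Take fresh shots. For each shot $x$, compute the fit $u(x)=\arg\min_{u\in U}\{u\cdot x+B(u)\}$ and the residual $p(x)=x+\nabla B(u(x))$.
\STATE {\bfseries 3.} Find a unit vector $a_+\perp U$ that maximizes $\E(a_+\cdot p)^2$ to within $1/(\kappa L)$.
\STATE {\bfseries 4.} If $\dim U=R_0$, find a unit vector $a_-\in U$ that minimizes $\E(a_-\cdot u)^2$ to within $1/(\kappa L)$, and replace $U$ by $U\cap a_-^\perp$.
\STATE {\bfseries 5.} Add the direction $a_+$ to $U$.
\STATE {\bfseries 6.} Return $U$ if $T$ rounds have been made or $U=\R^D$. Otherwise go to step 2.
\end{algorithmic}
\end{algorithm}

To include machines that are only approximately of low rank, define
\[
\Delta_r(H)=\min_{\dim W\le r}\ \max_{\theta\in\Theta_H}\operatorname{dist}(\theta,W).
\]

\begin{theorem}\label{thm:main}
Let $\rho$ be any state of the visible qubits, let $1\le r\le D$ and $0<\eta\le1/2$, and let $\chi$ be a susceptibility bound. Put
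\[
\mathcal E_r=\min\{\chi^2r,\sqrt{Dr}\}\,\log(eD/r).
\]
Algorithm~\ref{alg:train} can be run with $\operatorname{poly}(n,\log(1/\eta))$ shots, Gibbs state preparations and arithmetic operations. With probability at least $1-\eta$, its output satisfies, for every machine $H$ of rank at most $r$,
\begin{align}
S(\rho|\hat\sigma_U)&\le\Svar(\rho|H)+C\mathcal E_r,\label{eq:mainvar}\\
S(\rho|\hat\sigma_U)&\le C\sqrt{n\delta}\,\log(2+n/\delta)+C\mathcal E_r,\qquad\delta=S(\rho|\sigma_v(H)).\label{eq:maintrue}
\end{align}
For a machine of any rank, both bounds hold after adding $C\sqrt D\,\Delta_r(H)$.
\end{theorem}

The degree of the polynomial does not depend on $r$ or $\beta$, and nothing depends on the dimension of the hidden space. The proof is in section~\ref{sec:op}.

In restricted and deep machines the visible units do not interact with each other, so the $v_k$ are the $3n$ single-qubit Paulis. Then $A(\theta)=\sum_i\log(2\cosh\norm{\theta_i})$, where $\theta_i\in\R^3$ is the field on qubit $i$. Its gradient is explicit and its Hessian is at most $I$. This removes both assumptions.

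\begin{corollary}
Consider restricted or deep quantum Boltzmann machines with $1\le m<n$ qubits in the first hidden layer. Suppose that the visible qubits have only local fields and two-body couplings to this layer, of total absolute weight at most $\beta$ per visible qubit. From single-qubit measurements on polynomially many copies of any state $\rho$, a polynomial-time classical algorithm finds, with high probability, a mixture of product states $\hat\sigma$ with
\[
S(\rho|\hat\sigma)\le\inf_H\Svar(\rho|H)+Cm\log(en/m),
\]
where the infimum is over all such machines.
\end{corollary}

Wide layers with dense weak couplings are covered as well. Suppose that $h_k=a_kI+\sum_{j=1}^mM_{kj}g_j$, with Hermitian $g_j$ of norm at most one, $|a_k|\le\beta/2$ and $|M_{kj}|\le\beta/(2m)$. Let $W$ be spanned by $(a_k)_k$ and the top $r-1$ left singular vectors of $M$. Then $\Delta_r(H)\le\norm M_F\sqrt{m/r}\le\beta\sqrt{D/r}$. For bounded $\chi$, the choice $r=\lceil D^{2/3}\rceil$ gives an excess of $O(n^{2/3}\log(en))$ for every width $m$.

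Finally, an excess of order $r\log(eD/r)$ cannot be avoided, even with unlimited computation.

\begin{theorem}\label{thm:lower}
There is a constant $c_1>0$ with the following property. Let $1\le r\le D$, and consider any procedure that measures $N\ge1$ copies of $\rho$, possibly jointly, and outputs a description of a state $\hat\sigma$. There is a machine $H$ of rank at most $r$, with commuting hidden operators, such that for $\rho=\sigma_v(H)$,
\[
\E\,S(\rho|\hat\sigma)\ge c_1r\log(eD/r)-\log(2N).
\]
\end{theorem}

We always have $\hat\sigma_U\succeq e^{-Cn}I$, so Theorem~\ref{thm:main} with $\eta=1/(2n)$ also bounds the expected loss. The two theorems thus match up to a constant factor when $\chi$ is bounded, $N$ is polynomial in $n$, and $r\to\infty$. At every fixed temperature, they show that polynomially many copies can guarantee vanishing loss per qubit on this class exactly when $r=o(n)$.

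\section{Conclusion}

For low-rank couplings and local visible terms of bounded degree and strength, we have trained models with hidden units using the resources that suffice for fully visible machines: local measurements and fully visible Gibbs states. The algorithm never evaluates the gradient of $\log\sigma_v$ and never implements a quantum posterior.

The guarantee concerns the relative entropy, up to an additive term. It does not imply closeness in trace distance, and the hidden Hamiltonian is not recovered. Theorem~\ref{thm:lower} shows that the additive term is necessary when $h_0$ is unrestricted. Smaller errors may be possible for structured $h_0$.

Three further questions remain open. We do not know whether the rate $r\log(eD/r)$ can be reached efficiently when the susceptibility is unbounded, although Theorem~\ref{thm:commuting} shows that a suitable model exists. Our comparison with factor one is against $\Svar$, and we do not know whether the dependence on $\delta$ in~\eqref{eq:maintrue} can be improved. It would also be useful to allow all-to-all interactions among the visible units.

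\section{Supplemental material}

\subsection{Mathematical preliminaries}

We use the following standard facts.
\begin{itemize}
\item The Gibbs variational principle: $\log\Tr e^X=\max_\omega\{\Tr\omega X+S(\omega)\}$ for Hermitian $X$.
\item The Golden--Thompson inequality: $\Tr e^{X+Y}\le\Tr e^Xe^Y$ for Hermitian $X,Y$.
\item Data processing for the relative entropy, and Pinsker's inequality $\norm{\omega-\omega'}_1^2\le2S(\omega|\omega')$.
\item Operator concavity of the logarithm: $\log\E X\succeq\E\log X$ for random positive definite $X$.
\item Pinching a state by $N$ orthogonal projectors raises its entropy by at most $\log N$.
\end{itemize}

We also need strong convexity of $A$. This property was brought into Hamiltonian learning in~\cite{aaks}, and bounds independent of the volume are the subject of~\cite{vol}. We claim no novelty for it, but prove the form that we use. The proof combines Gaussian time averaging, as in~\cite{can}, with a Falk--Bruch inequality~\cite{fb}.

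\begin{lemma}\label{lem:convex}
There is a constant $0<c_0\le\min\{1,1/\beta\}$ such that $\nabla^2A(\theta)\succeq c_0I$ whenever $\norm\theta_\infty\le2\beta$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\theta$ and $O(t)=e^{itH_\theta}Oe^{-itH_\theta}$. Call a family of operators \emph{local} if their norms, their support sizes, and the number of supports containing any given qubit are bounded by constants. For local families $(O_i)$ and $(O'_j)$, the Lieb--Robinson bound~\cite{lr,ns} gives
\[
\norm{[O_i(t),O'_j]}\le C\sum_{m\ge\operatorname{dist}(i,j)}\frac{(C|t|)^m}{m!},
\]
where the distance between the supports is taken in the interaction graph. At most $C^{m+1}$ supports lie within distance $m$ of a given one. Bounding row and column sums, we obtain
\begin{equation}\label{eq:lr}
\text{the matrix }\big(\norm{[O_i(t),O'_j(t')]}\big)_{ij}\text{ has operator norm at most }Ce^{C|t-t'|}.
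\end{equation}
For $0<\epsilon\le1$, let $g_\epsilon$ be the $N(0,\epsilon^2)$ density and put $\tilde O=\int g_\epsilon(t)O(t)\,dt$. Shifting the contour gives, for real $\mu$,
\begin{equation}\label{eq:shift}
\tau^{-\mu}\tilde O\tau^{\mu}=\int g_\epsilon(t+i\mu)O(t)\,dt,\qquad|g_\epsilon(t+i\mu)|=e^{\mu^2/(2\epsilon^2)}g_\epsilon(t).
\end{equation}

\emph{Step 1: local operators.} Let $X$ be supported on a set $\Omega$ of constant size. The average of $\norm{XP\tau^{1/2}}_2^2$ over Pauli strings $P$ on $\Omega$ is $2^{-|\Omega|}\Tr_\Omega X^\dagger X\ge2^{-|\Omega|}\norm X^2$. Choose a $P$ that attains at least the average. Since $\norm{P-\tilde P}\le C\epsilon$, eq.~\eqref{eq:shift} gives
\[
2^{-|\Omega|/2}\norm X\le C\epsilon\norm X+e^{1/(8\epsilon^2)}\norm{X\tau^{1/2}}_2 .
\]
Taking $\epsilon$ to be a small constant yields $\Tr\tau X^\dagger X\ge\norm X^2/C$.

\emph{Step 2: the variance.} Let $a\in\R^D$ be a unit vector and put $G=H_a-\Tr\tau H_a$. Let $P_i$ run over the $3n$ single-qubit Paulis, and set $O_i=[P_i,G]^\dagger$ and $o_i=\norm{O_i}$. Locality gives $\sum_io_i^2\le C$. Comparing with normalized Hilbert--Schmidt norms gives $\sum_io_i^2\ge1$, because every $v_k$ anticommutes with some $P_i$. The non-zero $O_i$, divided by $o_i$, form a local family. With a new value of $\epsilon$, define
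\[
\Sigma=\sum_i\big(O_i\tilde P_i-\tau^{-1}\tilde P_i\tau\,O_i\big).
\]
By cyclicity of the trace, every operator $X$ satisfies
\begin{equation}\label{eq:parts}
\Tr\tau\Sigma X=\sum_i\Tr\tau O_i[\tilde P_i,X].
\end{equation}
Take $X=G$. With $P_i$ in place of $\tilde P_i$, the right side would be $\sum_i\Tr\tau O_iO_i^\dagger$, which is at least $1/C$ by Step 1. Now $P_i(t)-P_i$ is the time integral of the evolved local family $i[H_\theta,P_i]$. By~\eqref{eq:lr}, the replacement changes the sum by at most
\[
\sum_{i,k}o_i|a_k|\,\norm{[\tilde P_i-P_i,v_k]}\le C\int g_\epsilon(t)|t|e^{C|t|}dt\le C\epsilon .
\]
Fix $\epsilon$ small enough that $|\Tr\tau\Sigma G|\ge1/C$.

Next take $X=\Sigma^\dagger$ in~\eqref{eq:parts} and expand the commutators by the Leibniz rule. By~\eqref{eq:shift}, the result is at most $\sum_{ij}o_iN_{ij}o_j$, where $N$ is a constant times a sum of Gaussian averages of the matrices in~\eqref{eq:lr}. Hence $\Tr\tau\Sigma\Sigma^\dagger\le C$. The Cauchy--Schwarz inequality now gives $\Tr\tau G^2\ge1/C$.

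\emph{Step 3: the Hessian.} Work in an eigenbasis of $\tau$ with eigenvalues $t_j$. Let $\nu_{jl}=\log(t_j/t_l)$, and let $m_{jl}=(t_j-t_l)/\nu_{jl}$ be the logarithmic mean, with $m_{jl}=t_j$ if $t_j=t_l$. Duhamel's formula and a direct computation give
\[
\mathcal H:=a^T\nabla^2A(\theta)a=\sum_{jl}|G_{jl}|^2m_{jl},\qquad
\sum_{jl}|G_{jl}|^2m_{jl}\nu_{jl}^2=\Tr\tau[G,[H_\theta,G]]\le C,
\]
where the last bound follows from locality. We have $(t_j+t_l)/2\le m_{jl}(1+|\nu_{jl}|/2)$. By Cauchy--Schwarz, $\Tr\tau G^2\le\mathcal H+C\sqrt{\mathcal H}$. Step 2 then bounds $\mathcal H$ below by a constant.
\end{proof}

\begin{lemma}\label{lem:link}
Let $c=c_0/2$. The function $B$ is $c$-strongly convex, $\nabla B$ is $L$-Lipschitz, and $\nabla B(0)=0$. For all $x\in[-q,q]^D$, $u\in\R^D$ and $\theta\in[-\beta,\beta]^D$,
\begin{align}
\ell_x(\phi(u))&\le u\cdot x+B(u)+C(D+\norm u^2)/\Lambda,\label{eq:linkup}\\
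u\cdot x+B(u)&\le\ell_x(\theta)+C(\sqrt D+\norm u)\,\norm{u-\theta}.\label{eq:linkdown}
\end{align}
\end{lemma}

\begin{proof}
We have $|\phi|\le2\beta$, $0<\phi'\le1$, $|\phi''|\le1/\beta$ and $|\partial_kA|\le1$. The gradient of $\tilde A$ is Lipschitz. Away from the hyperplanes $|u_k|=\beta$, its Hessian is
\[
\operatorname{diag}(\phi')\,\nabla^2A\,\operatorname{diag}(\phi')+\operatorname{diag}\Big(\phi''(u_k)\,\partial_kA+\frac q\beta\,1_{|u_k|>\beta}\Big).
\]
If $|u_k|<\beta$, then $\phi'(u_k)=1$ and the $k$th entry of the second matrix is zero. Otherwise that entry lies between $(q-1)/\beta\ge c_0$ and $(q+1)/\beta$. So $c_0I\preceq\nabla^2\tilde A\preceq(\chi+(q+1)/\beta)I$.

The convex conjugates satisfy $B^*=\tilde A^*+\norm\cdot^2/(2\Lambda)$. Since conjugation exchanges smoothness and strong convexity, $\nabla B$ is $L$-Lipschitz and $B$ is strongly convex with constant $c_0\Lambda/(c_0+\Lambda)\ge c$. The $v_k$ are traceless, so $0$ minimizes $\tilde A$ and hence $B$.

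Next, $\norm{\nabla\tilde A(u)}\le C(\sqrt D+\norm u)$, and convexity gives
\[
\tilde A(u)-\norm{\nabla\tilde A(u)}^2/(2\Lambda)\le B(u)\le\tilde A(u).
\]
Taylor's theorem gives $|t-\phi(t)|\le(|t|-\beta)_+^2/(2\beta)$. Therefore $\ell_x(\phi(u))\le u\cdot x+\tilde A(u)$, which proves~\eqref{eq:linkup}. Finally, $\tilde A(u)\le\tilde A(\theta)+\nabla\tilde A(u)\cdot(u-\theta)$ and $\tilde A(\theta)=A(\theta)$, which proves~\eqref{eq:linkdown}.
\end{proof}

\subsection{Deferred proofs}

\subsubsection{Comparison with the variational bound}\label{sec:var}

Conditioning on a measurement in order to pass to product states is familiar from mean-field approximations such as~\cite{bh}. Here the measurement is unbiased, and so the comparison has no error term.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $\Tr_h\omega=\rho$, and take a shot $x$ of the visible part of $\omega$. Let $\alpha$ be the hidden state conditioned on the basis and the outcome, and put $\theta=(\Tr\alpha h_k)_k\in\Theta_H$. Both $\alpha$ and $\theta$ are random. Since $\E_b\hat v^b_k=v_k$,
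\[
\Tr\omega H=\E[\theta\cdot x+\Tr\alpha h_0].
\]
By data processing, measuring the visible units cannot lower the conditional entropy of the hidden ones. That is, $S(\omega)-S(\rho)\le\E S(\alpha)$. Applying~\eqref{eq:mf} to each $\alpha$, we obtain
\begin{align*}
S(\omega|\sigma(H))+S(\rho)&=\Tr\omega H+\log Z-\big(S(\omega)-S(\rho)\big)\\
&\ge\E\big[\theta\cdot x+\Tr\alpha h_0+\log Z-S(\alpha)\big]\\
&\ge\E\,\ell_x(\theta)\ \ge\ \E f_H(x).\qedhere
\end{align*}
\end{proof}

\subsubsection{Comparison with the relative entropy}\label{sec:true}

We first reverse the Golden--Thompson inequality for operators that local terms can change only by a bounded amount.

\begin{lemma}\label{lem:rgt}
Let $H$ be a machine and $0<\mu\le w$. Let $Y$ be a Hermitian operator on the visible units and an ancilla. Suppose that no $v_k$ has a non-zero matrix element between eigenvectors of $Y$ whose eigenvalues differ by more than $\mu$. Then
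\[
\log\Tr e^Ye^{-H}\le\log\Tr e^{Y-H}+C\mu^2n .
\]
\end{lemma}

\begin{proof}
The function $t\mapsto e^{itY}v_ke^{-itY}$ has norm one and frequencies in $[-\mu,\mu]$. Bernstein's inequality, applied to its matrix elements between unit vectors, gives $\norm{\operatorname{ad}_Y^m(v_k)}\le\mu^m$.

The operator $\Phi(t)=e^{tY}e^{-tH}$ satisfies $\Phi'=\Gamma\Phi$, where $\Gamma(t)=Y-e^{tY}He^{-tY}$. Write $\Gamma=\Gamma_1+i\Gamma_2$ with $\Gamma_1,\Gamma_2$ Hermitian. Then $\Gamma_1(t)=Y-\cosh(t\operatorname{ad}_Y)(H)$. Since $Y$ commutes with all hidden operators,
\[
\norm{\Gamma_1(t)-(Y-H)}\le\beta D(\cosh\mu-1)\le C\mu^2n\qquad(0\le t\le1).
\]
Now $\Phi(1)$ is the limit, as $N\to\infty$, of the ordered product of the factors $e^{\Gamma_1(j/N)/N}e^{i\Gamma_2(j/N)/N}$ over $j=1,\dots,N$. H\"older's inequality for the Schatten $N$-norm bounds the absolute value of the trace of this product by
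\[
\prod_j\big(\Tr e^{\Gamma_1(j/N)}\big)^{1/N}\le e^{C\mu^2n}\Tr e^{Y-H}.\qedhere
\]
\end{proof}

The next proof enlarges subspaces by local operators, as in the quantum blowing-up argument of~\cite{ow}. It also uses Marton's hybrid argument~\cite{marton,dmtl}.

\begin{proof}[Proof of Lemma~\ref{lem:true}]
The case $\delta=0$ follows from Lemma~\ref{lem:var}, and the case $\delta>n$ from $f_H\le Cn$. So let $0<\delta\le n$. By continuity we may assume $\rho\succ0$. Write $\sigma=\sigma(H)$ and put
\[
\gamma=2+\log(n/\delta),\qquad\lambda=\gamma^{-1}\sqrt{\delta/n}.
\]
Then $\lambda\le1/2$ and $\lambda\gamma\le1$.

\emph{Step 1: an observable for $\Sshot$.} Attach to each visible qubit a qutrit that holds its basis label, and call the pair a site. Let $\pi$ be the maximally mixed state of the $n$ qutrits. Taking a shot is a projective measurement of $\pi\otimes\rho$ in a fixed product basis of the six-dimensional sites.

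Let $F$ be diagonal in this basis, with entries $\lfloor f_H(x)\rfloor$. Changing one site changes at most $d$ coordinates of $x$, so it changes the entry by at most $K=2qd\beta+1$. In particular, $F$ has at most $Kn+1$ distinct eigenvalues. Let $\rho'$ be $\pi\otimes\rho$ pinched by the eigenspaces of $F$, and put $X=F+\log\rho'$. Since $\Tr(\pi\otimes\rho)\log\rho'=-S(\rho')$,
\begin{equation}\label{eq:t1}
\Sshot(\rho|H)\le\Tr(\pi\otimes\rho)X+n\log3+C\log(en).
\end{equation}

\emph{Step 2: smoothing the observable.} Let $\psi$ run over an orthonormal basis of common eigenvectors of $F$ and $X$, with eigenvalues $F_\psi$ and $X_\psi$. An \emph{edit} $O$ is a choice of $|O|$ sites and of one of the $36$ matrix units on each of them. It acts as the identity on the other sites. For $a\in\R$, let $\Pi_a$ be the projector onto
\[
\operatorname{span}\{O\psi:\ X_\psi-\gamma|O|\ge a\}.
\]
These subspaces decrease from the whole space to zero as $a$ grows. Let $Y$ be the Hermitian operator whose spectral projector for $[a,\infty)$ is $\Pi_a$. It has three properties.

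(i) $Y\succeq X$. Indeed, the empty edit shows that $\Pi_a$ dominates the spectral projector of $X$ for $[a,\infty)$.

(ii) No $v_k$ connects eigenvalues of $Y$ that differ by more than $w\gamma$. Indeed, $v_kO$ is a linear combination of edits on at most $|O|+w$ sites. So $v_k$ maps the range of $\Pi_a$ into the range of $\Pi_{a-w\gamma}$, and the claim follows because $v_k$ is Hermitian.

(iii) $\log\Tr e^{Y-F}\le Cne^{-\gamma}$. To see this, note that $O\psi$ lies in the spectral subspace $\{F\ge F_\psi-K|O|\}$. Order the vectors that span the range of $\Pi_a$ by decreasing $F_\psi-K|O|$, and apply the Gram--Schmidt process. Each resulting unit vector lies in the spectral subspace attached to the vector that produced it. Hence
\[
\Tr\Pi_ae^{-F}\le\sum_{(O,\psi):\,X_\psi-\gamma|O|\ge a}e^{-F_\psi+K|O|}.
\]
Using Golden--Thompson, $e^Y=\int e^a\Pi_a\,da$ and $\sum_\psi e^{X_\psi-F_\psi}=\Tr\rho'=1$, we get
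\[
\Tr e^{Y-F}\le\sum_{O,\psi}e^{X_\psi-F_\psi}e^{(K-\gamma)|O|}=(1+36e^{K-\gamma})^n .
\]

\emph{Step 3: tilting the Gibbs state.} By (i), the variational principle and Golden--Thompson,
\[
\lambda\Tr(\pi\otimes\rho)X\le\delta+\log\Tr(\pi\otimes\sigma_v)e^{\lambda Y}=\delta+\log\frac{\Tr e^{\lambda Y}e^{-H}}{3^nZ}.
\]
By (ii), Lemma~\ref{lem:rgt} applies to $\lambda Y$ with $\mu=w\lambda\gamma$. Let $\omega\propto e^{\lambda Y-H}$, a state of the qutrits $b$, the visible units $v$ and the hidden units $h$. Then
\begin{equation}\label{eq:t2}
\lambda\Tr(\pi\otimes\rho)X\le\delta+C\lambda^2\gamma^2n+\lambda\Tr\omega Y-S(\omega|\pi\otimes\sigma).
\end{equation}
Put $\delta'=S(\omega_{vh}|\sigma)$ and
\[
\mathcal I=S(\omega_{bv}|\pi\otimes\omega_v)=n\log3+S(\omega_v)-S(\omega_{bv}).
\]
By data processing,
\begin{equation}\label{eq:t3}
S(\omega|\pi\otimes\sigma)=S(\omega|\pi\otimes\omega_{vh})+\delta'\ge\mathcal I+\delta'.
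\end{equation}

\emph{Step 4: bounding the tilted state.} Let $\omega^{(i)}$ be $\omega_{bv}$ with the qutrits $i+1,\dots,n$ replaced by maximally mixed ones. The numbers $\mathcal I_i=S(\omega^{(i)}|\omega^{(i-1)})$ sum to $\mathcal I$. The partial trace of $\omega^{(i)}-\omega^{(i-1)}$ over qutrit $i$ vanishes, and $F$ is within $K$ in norm of an operator that acts trivially on site $i$. Pinsker's inequality therefore gives
\[
\Tr\omega F-\Tr(\pi\otimes\omega_v)F\le K\sum_i\sqrt{2\mathcal I_i}\le K\sqrt{2n\mathcal I}.
\]
By (iii) and the variational principle, $\Tr\omega Y\le\Tr\omega F-S(\omega_{bv})+Cne^{-\gamma}$. Lemma~\ref{lem:var}, applied to the state $\omega_v$, gives $\Tr(\pi\otimes\omega_v)F-S(\omega_v)\le\delta'$. Together,
\begin{equation}\label{eq:t4}
\Tr\omega Y+n\log3\le\delta'+\mathcal I+K\sqrt{2n\mathcal I}+Cne^{-\gamma}.
\end{equation}
Since $\lambda\le1/2$, we have
\[
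(1-1/\lambda)(\delta'+\mathcal I)+K\sqrt{2n\mathcal I}\le K\sqrt{2n\mathcal I}-\mathcal I/(2\lambda)\le K^2n\lambda .
\]
Combining this with~\eqref{eq:t1}--\eqref{eq:t4} yields
\[
\Sshot(\rho|H)\le\delta/\lambda+C\lambda\gamma^2n+Cne^{-\gamma}+C\log(en)\le C\gamma\sqrt{n\delta}+C\log(en).
\]
This proves the lemma, because $\gamma\le C\log(2+n/\delta)$.
\end{proof}

\subsubsection{The loss of the output model}\label{sec:model}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
For $z\in\R^R$ let $f(z)=\min_y\{y\cdot z+B(Uy)\}$, and let $y(z)$ be the minimizer. The function $f$ is concave, and $J(U)=\E_xf(U^Tx)$. By Lemma~\ref{lem:link}, the map $y(\cdot)$ is $(1/c)$-Lipschitz and $y(0)=0$. Put $\vartheta(z)=\phi(Uy(z))$. We write $U_k\in\R^R$ for the $k$th row of $U$, so that $\sum_k\norm{U_k}^2=R$.

\emph{Step 1: a family of operator bounds.} This step is an operator version of a standard bound for Bayesian mixtures~\cite{kn}, and uses Jensen's inequality as in~\cite{ww}. Let $\alpha_0$ be the $N(0,\frac DRI)$ density and put $\bar\tau=\E_{y\sim\alpha_0}\tau_{\phi(Uy)}$. Fix $z$, and let $\alpha$ be the $N(y(z),\frac RDI)$ density. Write $\bar\tau=\E_{y\sim\alpha}[(\alpha_0(y)/\alpha(y))\,\tau_{\phi(Uy)}]$. Operator concavity gives
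\[
-\log\bar\tau\preceq\E_{y\sim\alpha}\big[H_{\phi(Uy)}+A(\phi(Uy))\big]+\mathrm{KL}(\alpha|\alpha_0).
\]
The divergence is at most $R\log(D/R)+R\norm{y(z)}^2/(2D)$. Both $\norm{H_\theta-H_{\theta'}}$ and $|A(\theta)-A(\theta')|$ are at most $\sqrt D\norm{\theta-\theta'}$, and $\E_\alpha\norm{y-y(z)}\le R/\sqrt D$. Hence, for every $z$,
\begin{equation}\label{eq:m1}
-\log\bar\tau\preceq\sum_k\vartheta_k(z)v_k+A(\vartheta(z))+\frac R{2D}\norm{y(z)}^2+R\log(D/R)+2R .
\end{equation}

\emph{Step 2: the rotation as a weak measurement.} Fix $b$, and let $|s\rangle$ run over the corresponding product basis. The vector $Q=\sum_lU_l\hat v^b_l$ consists of $R$ commuting observables. Let $Q_s\in\R^R$ be its value on $|s\rangle$, and define
\[
M_z=(2\pi)^{-R/4}\exp(-\norm{z-Q}^2/4).
\]
Let $g\sim N(0,I_R)$. Completing the square shows that, for any operator $O$ and bounded function $\zeta$,
\begin{equation}\label{eq:m2}
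\langle s'|\int\zeta(z)M_zOM_z\,dz\,|s\rangle=\langle s'|O|s\rangle\,e^{-\norm{Q_s-Q_{s'}}^2/8}\ \E_g\,\zeta\Big(\frac{Q_s+Q_{s'}}2+g\Big).
\end{equation}
Since $V_{b,\xi}=e^{i\xi\cdot Q}$, the case $\zeta=1$ says that $\int M_zOM_z\,dz=\E_\xi V_{b,\xi}OV_{b,\xi}^\dagger$. By operator concavity,
\begin{equation}\label{eq:m3}
-\log\hat\sigma_U\preceq\E_{b,\xi}V_{b,\xi}(-\log\bar\tau)V_{b,\xi}^\dagger=\E_b\int M_z(-\log\bar\tau)M_z\,dz .
\end{equation}
We insert~\eqref{eq:m1} under the integral, using at each point the bound with the same $z$.

\emph{Step 3: the disturbance is $O(R)$.} We claim that
\begin{equation}\label{eq:m4}
\sum_k\Big\lVert\E_b\int\vartheta_k(z)\,M_z(v_k-\hat v^b_k)M_z\,dz\Big\rVert\le CR .
\end{equation}
Write $l\sim k$ if the supports of $v_l$ and $v_k$ intersect, including $l=k$. Put
\[
Q^{(k)}=\sum_{l\not\sim k}U_l\hat v^b_l,\qquad\varepsilon_k=q\sum_{l\sim k}\norm{U_l},\qquad\bar\vartheta_k(z)=\E_g\vartheta_k(z+g).
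\]
The function $\bar\vartheta_k$ is bounded by $2\beta$. It is Lipschitz with constant $\norm{U_k}/c\le\varepsilon_k/c$.

Let $O$ be $v_k$ or $\hat v_k^b$. In the basis $|s\rangle$, this operator has at most one non-zero entry in each row and column, of modulus at most $q$. If $\langle s'|O|s\rangle\ne0$, then $s$ and $s'$ agree outside the support of $v_k$. In that case $Q^{(k)}_s=Q^{(k)}_{s'}$, and both $Q_s$ and $Q_{s'}$ lie within $\varepsilon_k$ of this point. Comparing entries in~\eqref{eq:m2} gives
\[
\Big\lVert\int\vartheta_k(z)M_zOM_z\,dz-O\,\bar\vartheta_k(Q^{(k)})\Big\rVert\le q(\beta+1/c)\,\varepsilon_k^2 ,
\]
since the norm of a matrix with this pattern of entries is the largest modulus of an entry.

Now $Q^{(k)}$ depends only on the bases outside the support of $v_k$, while $\hat v^b_k$ depends only on those inside it. By independence,
\[
\E_b\big[(v_k-\hat v^b_k)\,\bar\vartheta_k(Q^{(k)})\big]=0 .
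\]
The left side of~\eqref{eq:m4} is therefore at most $C\sum_k\varepsilon_k^2\le Cq^2(wd)^2R$, which proves the claim.

\emph{Step 4: the classical estimate.} Once each $v_k$ has been replaced by $\hat v^b_k$, every operator under the integral is diagonal in the basis $b$. Its expectation in $\rho$ is then an average over a shot $x$ and the variable $z=U^Tx+g$. We have $\E\norm{y(z)}^2\le(q^2D+R)/c^2\le CD$. So~\eqref{eq:m1}, \eqref{eq:m3} and~\eqref{eq:m4} give
\[
-\Tr\rho\log\hat\sigma_U\le\E_{x,g}\,\ell_x(\vartheta(z))+CR\log(eD/R).
\]
By~\eqref{eq:linkup},
\[
\E\,\ell_x(\vartheta(z))\le\E\big[y(z)\cdot U^Tx+B(Uy(z))\big]+CD/\Lambda=\E f(z)-\E[y(z)\cdot g]+CD/\Lambda .
\]
Concavity gives $\E f(z)\le\E f(U^Tx)=J(U)$. Finally,
\[
-\E[y(z)\cdot g]=-\E\big[(y(z)-y(U^Tx))\cdot g\big]\le R/c .
\]
Subtracting $S(\rho)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:commuting}]
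Take $\Lambda=D$ and $\rho=\sigma_v(H)$. Eq.~\eqref{eq:linkdown} with $u=\theta$ and Lemma~\ref{lem:var} give
\[
J(W)-S(\rho)\le\Sshot(\rho|H)\le\Svar(\rho|H)=0 .
\]
Now apply Lemma~\ref{lem:model}.
\end{proof}

\subsubsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a random coding argument. Choose $n'\ge D/(wd)$ of the $v_k$ with pairwise disjoint supports. Split them into $r'=\min\{r,n'\}$ blocks, each of size at least $n_0=\lfloor n'/r'\rfloor$. Let $\zeta$ be uniform on $[-\beta,\beta]^{r'}$. Let $\theta(\zeta)$ equal $\zeta_j$ on block $j$ and zero on all other terms. The states $\tau_{\theta(\zeta)}$ are diagonal in a common basis. Let $X$ be the outcome of measuring $\tau_{\theta(\zeta)}$ in that basis.

Given $\zeta$, the values of the chosen $v_k$ are independent signs, with mean $-\tanh\zeta_j$ in block $j$. So $\zeta_j$ can be estimated from its block with mean squared error at most $C/n_0$. Since the Gaussian maximizes differential entropy at given variance, each block carries at least $\frac12\log n_0-C$ nats about $\zeta_j$. It also carries at least the positive constant carried by a single sign. Hence the mutual information satisfies
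\[
I(X;\zeta)\ge r'\log(en_0)/C\ge2c_1r\log(eD/r)
\]
for a constant $c_1>0$.

Draw a codebook $\mathcal C$ of $2N$ independent copies $\zeta^{(1)},\dots,\zeta^{(2N)}$ of $\zeta$. On a hidden space of dimension $2N$, put
\[
h_k=\operatorname{diag}_i\,\theta_k(\zeta^{(i)}),\qquad h_0=\operatorname{diag}_i\,A(\theta(\zeta^{(i)})).
\]
This is a machine of rank at most $r$, and its visible state is $\rho=\frac1{2N}\sum_i\tau_{\theta(\zeta^{(i)})}$.

Copies of $\rho$ are equivalent to classical samples $X_1,\dots,X_N$, and dephasing $\hat\sigma$ does not increase the loss. Let $X$ now be one more sample, and let $\zeta$ be the codeword that produced it. Writing $S$ also for Shannon entropy, the loss averaged over codebooks is at least
\[
S(X\mid X_1,\dots,X_N)-S(X\mid\mathcal C).
\]
To bound the first term from below, condition further on the indices of the codewords used. With probability at least $1/2$ the index of $X$ is new, and then $X$ is independent of the earlier samples. Otherwise its conditional entropy is at least $S(X\mid\zeta)$. So the first term is at least $S(X\mid\zeta)+\frac12I(X;\zeta)$. The second term is at most $S(X\mid\zeta)+\log(2N)$. The claimed bound holds on average, and hence for some codebook.
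\end{proof}

\subsection{Operationalising}\label{sec:op}

The following lemma adapts the analysis of Axiotis and Sviridenko~\cite{as} to an objective given by an expectation.

\begin{lemma}\label{lem:opt}
Suppose that steps 3 and 4 of Algorithm~\ref{alg:train} reach their stated accuracy in every round. Then the output has dimension $R$ with $r\le R\le\min\{T,R_0\}$, and $J(U)\le J(W)+Cr$ for every subspace $W$ of dimension at most $r$.
\end{lemma}

\begin{proof}
The final dimension is $\min\{T,R_0,D\}\ge r$. If $U=\R^D$, then $J(U)\le J(W)$. Otherwise consider one round, which takes $U$ to $U'$.

Let $P$ be the projector onto $U$. Let $u$ and $p$ be the fit and the residual of a shot, and let $u^*$ be its fit in $W$. Optimality of $u$ gives $Pp=0$. Let $\lambda_+$ be the largest eigenvalue of $\E pp^T$. Let $\lambda_-$ be the smallest eigenvalue of $\E uu^T$ on $U$, or zero if $U=\{0\}$. Put $G=J(U)-J(W)$. Strong convexity gives
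\[
G\le\E\Big[-p\cdot(I-P)u^*-\frac c2\norm{(I-P)u^*}^2\Big]-\frac c2\,\E\norm{u-Pu^*}^2 .
\]
The vector $(I-P)u^*$ lies in the fixed subspace $(I-P)W$, of dimension at most $r$. So the first term is at most $r\lambda_+/(2c)$. The orthogonal complement of $PW$ in $U$ has dimension at least $\dim U-r$, and $u-Pu^*$ has the same projection onto it as $u$. Hence
\begin{equation}\label{eq:o1}
G\le\frac{r\lambda_+}{2c}-\frac c2(\dim U-r)_+\,\lambda_- .
\end{equation}

Let $\iota=1$ if a direction is removed in this round, and $\iota=0$ otherwise. The vector
\[
u-\iota\,(a_-\cdot u)\,a_--\frac1L(a_+\cdot p)\,a_+
\]
lies in $U'$. The vector $a_-$ is orthogonal to both $a_+$ and $p$. Since $\nabla B$ is $L$-Lipschitz and $L\ge1$,
\[
J(U')\le J(U)-\frac{\E(a_+\cdot p)^2}{2L}+\iota\frac L2\E(a_-\cdot u)^2\le J(U)-\frac{\lambda_+}{2L}+\iota\frac L2\lambda_-+\frac1\kappa .
\]
If $\iota=1$, then $\dim U-r\ge\kappa^2r$. So in both cases~\eqref{eq:o1} gives
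\[
\frac{\lambda_+}{2L}\ge\frac G{\kappa r}+\iota\frac L2\lambda_- .
\]
The new gap is therefore at most $(1-\frac1{\kappa r})G+\frac1\kappa$. The initial gap is at most $\E\norm x^2/(2c)\le CD$. After $T$ rounds the gap is at most $CDe^{-T/(\kappa r)}+r\le Cr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Resources.} Both choices in step 1 satisfy $1\le\Lambda\le2D$, so $L$, $\kappa$ and $T$ are polynomial in $n$. For a shot $x$, minimize
\[
u\cdot x+\tilde A(u')+\frac\Lambda2\norm{u-u'}^2\qquad\text{over }(u,u')\in U\times\R^D .
\]
The minimizer gives the fit $u(x)=u$ and the residual $p(x)=x+\Lambda(u-u')$. This function is $(c_0/3)$-strongly convex, and its gradient is $CD$-Lipschitz. Gradient descent with gradient errors of size at most $\epsilon$ therefore comes within $C\epsilon$ of the minimizer in $O(D\log(D/\epsilon))$ steps.

The only non-explicit quantities in the gradient are $\partial_kA(\theta)=-\Tr\tau_\theta v_k$ at $\theta=\phi(u')$. Since $\norm\theta_\infty\le2\beta$, they can be estimated to inverse polynomial accuracy by measuring $v_k$ on polynomially many Gibbs states.

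We have $\norm{u(x)}\le\norm x/c$ and $\norm{p(x)}\le(1+\kappa)\norm x$. By Hoeffding's inequality, polynomially many fresh shots determine every entry of $\E uu^T$ and $\E pp^T$ to any given inverse polynomial accuracy. Steps 3 and 4 are then eigenvector computations for matrices of size at most $D$. A union bound over all estimates shows that the hypothesis of Lemma~\ref{lem:opt} holds with probability at least $1-\eta$, at total cost $\operatorname{poly}(n,\log(1/\eta))$. This event does not depend on $H$.

\emph{The loss.} Let $H$ be any machine, and let $W$ attain $\Delta_r(H)$. For each shot, apply~\eqref{eq:linkdown} with $\theta\in\Theta_H$ minimizing $\ell_x$, and with $u$ the projection of $\theta$ onto $W$. Since $\norm u\le\beta\sqrt D$,
\[
J(W)\le\E f_H(x)+C\sqrt D\,\Delta_r(H).
\]
Lemmas~\ref{lem:model} and~\ref{lem:opt}, together with $R\ge r$, now give
\[
S(\rho|\hat\sigma_U)\le\Sshot(\rho|H)+C\sqrt D\,\Delta_r(H)+C\big(R\log(eD/r)+D/\Lambda\big).
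\]
If $\chi^2r\le\sqrt{Dr}$, then $D/\Lambda=1$ and $R\le R_0\le C\chi^2r$. Otherwise $D/\Lambda=\frac12\sqrt{Dr}\log(eD/r)$, and $\kappa\le\Lambda/c$ gives $R\le T\le C\sqrt{Dr}$. In both cases the last term is at most $C\mathcal E_r$.

If $H$ has rank at most $r$, then $\Delta_r(H)=0$. Lemma~\ref{lem:var} yields~\eqref{eq:mainvar}. Lemma~\ref{lem:true} yields~\eqref{eq:maintrue}, because $\log(en)\le Cr\log(eD/r)\le C\mathcal E_r$. Keeping the term $\Delta_r(H)$ gives the statement for machines of any rank.
\end{proof}

\end{document}
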